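# A NOTE ON THE EXACT MINIMAX $L_1$ RISK FOR MIXTURE COPULA DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax $L_1$ risk, including its constant, for copula densities that are mixtures of known components. With $n$ observations, the risk is twice the probability that an observation can be traced back to its component among $n$ random rivals. The identity holds up to a small additive term and a factor in $n$ which, in our examples, is polynomial in the dimension $p$. It is attained by a rank-based minimum distance estimate. For the Farlie-Gumbel-Morgenstern family, which has $2^p-p-1$ parameters, the risk falls from 2 to 0 along a Gaussian curve centered at $n=(2/\sqrt e)^p$, and maximum likelihood needs the square of this sample size. For Bernstein copulas of higher order there is no single threshold, and we compute the limiting risk.

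## 1. Introduction

Suppose that $n$ independent observations are drawn from a distribution function $H$ on $\mathbb R^p$, $p\ge2$, with unknown continuous marginals $F_1,\dots,F_p$. There is a unique copula $C$ such that $H=C(F_1,\dots,F_p)$ [cf. Sklar (1959)], and we wish to estimate its density $c$.

Biau and Wegkamp (2005) adapted to this problem the minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001). Their $L_1$ error is at most three times the best error in the model, plus a remainder that contains $\sqrt{V/n}$, where $V$ is the Vapnik-Chervonenkis dimension of the Yatracos class. One of their two bivariate examples is the Farlie-Gumbel-Morgenstern (FGM) family. In dimension $p$, it consists of all nonnegative functions on $[0,1]^p$ of the form
$$1+\sum_{J\subset\{1,\dots,p\},\ |J|\ge2}\alpha_J\prod_{j\in J}(1-2u_j),\tag{1}$$
and $V=2^p-p-1$. How many observations does such a family really require, and what is the smallest error achievable with a given number of them?

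We answer this question for general finite mixture families. For (1), the minimax $L_1$ risk is, uniformly in $n$,
$$2\,\Phi\Big(\frac{p\log(4/e)-2\log n}{\sqrt p}\Big)+O\Big(\frac{\log p}{\sqrt p}\Big),\tag{2}$$
where $\Phi$ is the standard normal distribution function. Thus about $1.213^p$ observations are necessary and sufficient, whether or not the marginals are known. Maximum likelihood needs about $1.472^p$, and the oracle inequality of Biau and Wegkamp gives no information below about $2^p$.

The mixture structure of (1) is studied by Blier-Wong, Cossette, and Marceau (2022). Estimation with the more general Bernstein copulas has been analyzed in fixed dimension [Sancetta and Satchell (2004), Janssen, Swanepoel, and Veraverbeke (2014)]. Optimal rates for mixtures of $N$ known densities are available in the worst case over the components. They require either a uniform bound on the components [Rigollet and Tsybakov (2007)] or a sample size of order $N$ [Compton et al. (2026)]. For (1), the uniform bound and $N$ both equal $2^p$.

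The closest ideas come from information theory. Ahlswede and Dueck (1989) and Han and Verdú (1993) showed that packing and covering numbers of the output laws of a channel are governed by its capacity. Romanov, Bendory, and Ordentlich (2022) found a role for capacity in estimating the centers of a Gaussian mixture. Packing and covering point to the exponent in (2), but the usual entropy bounds lose constant factors and so do not give the value of the risk. To avoid this loss we combine the truncated approximations of Steinberg (1998) and Watanabe (2020) with an idea of Bousquet, Kane, and Moran (2019) and Bousquet et al. (2021): look for a density that is as close to each of many given functions as the true density is. We know of no earlier result that identifies the risk itself.

Section 2 defines the estimate and proves an oracle inequality. Section 3 bounds its stochastic term. Section 4 contains the main result and two examples, and Section 5 treats maximum likelihood.

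## 2. A one-sided minimum distance estimate

Let $U_1,\dots,U_n$ be the observations transformed by their marginals, so that they have density $c$. Let $R_{ij}$ be the rank of $U_{ij}$ among $U_{1j},\dots,U_{nj}$, put $\widehat U_{ij}=R_{ij}/(n+1)$, and let $\mathbb C_n$ be the empirical measure of $\widehat U_1,\dots,\widehat U_n$. We write $\|\cdot\|$ for the $L_1$ norm on the unit cube.

Let $k_\theta$, $\theta\in\Theta$, be $N\ge3$ positive probability densities on $(0,1)^p$, and put $\ell=\log N$. For a probability vector $\mu$ on $\Theta$, write $c_\mu=\sum_\theta\mu(\theta)k_\theta$. The model is
$$\mathcal C=\{c_\mu:\mu\in\mathcal M\},$$
where $\mathcal M$ is a nonempty compact convex set such that all members of $\mathcal C$ are copula densities.

For instance, the *Bernstein copulas* of order $m\ge2$ have $\Theta=\{1,\dots,m\}^p$ and
$$k_\theta(u)=\prod_{j=1}^p\beta_{\theta_j}(u_j),\qquad \beta_a(t)=m\binom{m-1}{a-1}t^{a-1}(1-t)^{m-a},$$
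and $\mathcal M$ consists of all laws on $\Theta$ with uniform marginals.

The difficulty of the model is measured as follows. Draw $\theta_0,\theta_1,\dots$ independently from $\mu$, and then draw $U$ from $k_{\theta_0}$. For $z>0$, define
$$\tau_\mu(z)=\mathbb P\{k_{\theta_0}(U)>k_{\theta_r}(U)\text{ for all }1\le r\le z\},\qquad \tau(z)=\sup_{\mu\in\mathcal M}\tau_\mu(z).$$
This is the probability that the component which generated an observation explains it better than $\lfloor z\rfloor$ random rivals. It equals 1 for $z<1$. If $\chi_\theta(u)=\mathbb P\{k_\theta(u)>k_{\theta_r}(u)\text{ for all }1\le r\le z\}$, then
$$\sum_\theta\mu(\theta)\int k_\theta\chi_\theta=\tau_\mu(z),\qquad \sum_\theta\mu(\theta)\chi_\theta(u)\le\frac1{\lfloor z\rfloor+1}\le\frac1z\quad\text{for all }u,\tag{3}$$
the second statement by exchangeability.

We now construct the estimate. Fix $\eta\in(0,1/2]$ and an integer $B\ge1$, and put $M=\lceil B/\eta^2\rceil$ and $T=\lceil\ell/\eta^2\rceil$. Let $\mathcal F$ be the class of all *clipped mixtures*
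$$f=\frac1M\sum_{s=1}^M\min\Big(k_{\theta_s},\ \max_{1\le r\le B}k_{\theta'_r}\Big),\qquad\theta_s,\theta'_r\in\Theta.$$
These satisfy $\int f\le1$, and it is important not to normalize them. For $f\in\mathcal F$ and $q\in\mathcal C$, we replace the indicator of the Yatracos set $\{f>q\}$ by
$$\phi_{f,q}=\min\{1,\ \eta^{-1}(\log(f/q))_+\}.$$

Given a sequence $f_1,\dots,f_T$ in $\mathcal F$, define recursively
$$\mu_t=\operatorname*{arg\,max}_{\nu\in\mathcal M}\Big\{-\sum_\theta\nu(\theta)\log\nu(\theta)+\eta\sum_{s<t}\int\phi_s\,c_\nu\Big\},\qquad q_t=c_{\mu_t},\qquad\phi_t=\phi_{f_t,q_t}.\tag{4}$$
Let $\mathcal Q\subset\mathcal C$ be the finite, nonrandom set of all $q_t$, $t\le T$, that arise from some sequence. The *one-sided minimum distance estimate* $\widehat c_n$ is any minimizer over $\mathcal Q$ of
$$\Delta(q)=\max_{f\in\mathcal F}\Big\{\int\phi_{f,q}\,\mathrm d\mathbb C_n-\int\phi_{f,q}\,q\Big\}.$$
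It is a copula density and depends on the ranks only. As in Mahalanabis and Štefankovič (2008), each candidate is judged on its own tests.

**Lemma 2.1.** *Let $Z_n=\max_{f\in\mathcal F,\,q\in\mathcal Q}|\int\phi_{f,q}\,\mathrm d(\mathbb C_n-C)|$. For every copula density $c$ and every $\mu\in\mathcal M$,*
$$\|\widehat c_n-c\|\le3\|c_\mu-c\|+2\tau_\mu(B)+4Z_n+8\eta.$$

*Proof.* We first show that some $f\in\mathcal F$ satisfies
$$\|f-c_\mu\|\le\tau_\mu(B)+\eta.\tag{5}$$
Draw all the indices defining $f$ independently from $\mu$. Put $g=\max_rk_{\theta'_r}$ and $\bar f=\sum_\theta\mu(\theta)\min(k_\theta,g)$. Then
$$\mathbb E\|c_\mu-\bar f\|\le\mathbb E\sum_\theta\mu(\theta)\int k_\theta\mathbf 1_{\{k_\theta>g\}}=\tau_\mu(B).$$
Given $g$, the variable $f(u)$ has mean $\bar f(u)$ and variance at most $g(u)c_\mu(u)/M$. Since $\int g\le B$, the Cauchy-Schwarz inequality gives $\mathbb E\|f-\bar f\|\le\sqrt{B/M}\le\eta$. This proves (5).

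Next we use the standard potential argument for exponential weights. Let $W_t$ be the maximum in (4). Up to an additive constant, the objective in (4) is minus the relative entropy of $\nu$ with respect to a positive probability vector. By the Pythagorean inequality for relative entropy on a convex set [Csiszár (1975)], its value at $\nu\in\mathcal M$ is at most $W_t-\mathrm{KL}(\nu\|\mu_t)$. Jensen's inequality and Hoeffding's lemma then give
$$W_{t+1}\le W_t+\log\sum_\theta\mu_t(\theta)e^{\eta\int\phi_tk_\theta}\le W_t+\eta\int\phi_tq_t+\frac{\eta^2}8.$$
Since $W_1\le\ell$ and $W_{T+1}\ge\eta\sum_{t\le T}\int\phi_tc_\mu$, every sequence $f_1,\dots,f_T$ satisfies
$$\frac1T\sum_{t=1}^T\int\phi_t(c_\mu-q_t)\le\frac{\ell}{\eta T}+\frac\eta8\le2\eta.\tag{6}$$

Put $\varepsilon=Z_n+\|c_\mu-c\|/2$. Each test $\phi=\phi_{f,q}$ with $q\in\mathcal Q$ takes values in $[0,1]$, so $|\int\phi\,\mathrm d\mathbb C_n-\int\phi\,c_\mu|\le\varepsilon$. Choose each $f_t$ in turn to attain the maximum in $\Delta(q_t)$. Then (6) yields
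$$\Delta(\widehat c_n)\le\min_{t\le T}\Delta(q_t)\le2\eta+\varepsilon.$$

Finally, take $f$ as in (5) and $\phi=\phi_{f,\widehat c_n}$. Where $0<\phi<1$ we have $0<f-\widehat c_n\le\eta f$. Hence
$$\int(f-\widehat c_n)_+\le\eta+\int\phi(f-c_\mu)+\int\phi(c_\mu-\widehat c_n)\le\int(f-c_\mu)_++3\eta+2\varepsilon.$$
It follows that
$$\tfrac12\|c_\mu-\widehat c_n\|=\int(c_\mu-\widehat c_n)_+\le\int(c_\mu-f)_++\int(f-\widehat c_n)_+\le\|f-c_\mu\|+3\eta+2\varepsilon.$$
Now apply (5) and the triangle inequality. □

## 3. A maximal inequality for the ranks

We work under the following two conditions.

- (A.1) Each $k_\theta$ is continuously differentiable, with $|\partial_j\log k_\theta(u)|\le b/\{u_j(1-u_j)\}$ for all $j$ and $u$.
- (A.2) For every $\mu\in\mathcal M$ and every $r\ge1$, the empirical law $\nu$ of $r$ independent draws from $\mu$ satisfies $\mathbb E\min_{\nu'\in\mathcal M}\|c_{\nu'}-c_\nu\|\le\kappa/\sqrt r$.

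Neither condition involves the true density. (A.1) serves only to handle the unknown marginals, and (A.2) serves only for the lower bound. When the components are themselves copula densities and all weights are allowed, $\kappa=0$.

Bernstein copulas satisfy (A.1) with $b=m-1$ and (A.2) with $\kappa=2m\sqrt p$. For the latter, let $\nu_j$ be the marginals of $\nu$ and $\zeta=\max_{j,a}\{m\nu_j(a)-1\}\ge0$. Summing variances gives $\mathbb E\zeta^2\le pm^2/r$. If $\zeta=0$, then $\nu\in\mathcal M$. Otherwise, let $\omega$ be the product law with marginals $\{(1+\zeta)/m-\nu_j(a)\}/\zeta$. Then $\nu'=(\nu+\zeta\omega)/(1+\zeta)$ belongs to $\mathcal M$, and $\|c_{\nu'}-c_\nu\|\le2\zeta$.

**Theorem 3.1.** *Under (A.1), for every copula density $c$ and every $n$,*
$$\mathbb EZ_n\le\frac{2(\ell+8bp)}{\eta^2}\sqrt{\frac Bn}.$$

*Proof.* We measure the effect of ranking on the scale $\operatorname{logit}t=\log\{t/(1-t)\}$. Put $D_i=\sum_j|\operatorname{logit}\widehat U_{ij}-\operatorname{logit}U_{ij}|$.

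**Lemma 3.2.** *For every copula, $\mathbb ED_i\le8p/\sqrt n$.*

*Proof.* The logit of the $r$th uniform order statistic is distributed as $\log(\Gamma_r/\Gamma'_{n+1-r})$, for independent gamma variables with the indicated shapes. Since $|\log t|\le|t-1|+(t-1-\log t)$ and $\mathbb E\log\Gamma_r\ge\log r-1/r$, we have $\mathbb E|\log(\Gamma_r/r)|\le2/\sqrt r$. By exchangeability, $\mathbb ED_i\le(2p/n)\sum_{r\le n}2/\sqrt r\le8p/\sqrt n$. □

By (A.1),
$$e^{-bD_i}\le k_\theta(\widehat U_i)/k_\theta(U_i)\le e^{bD_i}.\tag{7}$$
These bounds are preserved by minima, maxima and positive linear combinations, so they hold for all $f\in\mathcal F$ and $q\in\mathcal C$. Thus $|\phi_{f,q}(\widehat U_i)-\phi_{f,q}(U_i)|\le2bD_i/\eta$. Replacing the $\widehat U_i$ by the $U_i$ therefore changes $\mathbb EZ_n$ by at most $16bp/(\eta\sqrt n)$.

The number $A$ of tests is at most $T|\mathcal F|^T$, so that
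$$\log(2A)\le T\{1+(M+B)\ell\}\le8B\ell^2/\eta^4.$$
For the independent vectors $U_i$, Hoeffding's maximal inequality bounds the expected maximum by $\sqrt{\log(2A)/(2n)}\le2\ell\eta^{-2}\sqrt{B/n}$. Adding the two bounds proves the theorem. □

## 4. Main result

By an estimate we always mean a probability density computed from the data. It need not belong to $\mathcal C$. Let
$$\mathcal R_n=\inf_{\check c}\ \sup_{c\in\mathcal C}\mathbb E\|\check c-c\|,$$
where the infimum is over rank-based estimates. Let $\mathcal R_n^\circ\le\mathcal R_n$ be the same quantity when the marginals are known, so that $U_1,\dots,U_n$ are observed.

**Theorem 4.1.** *Assume (A.1) and (A.2). Let $\eta\in(0,1/2]$, $\Lambda=\log N+8bp+\kappa$ and $S=\Lambda^2/\eta^6$. Then, for all $n$,*
$$2\tau(nS)-9\eta\ \le\ \mathcal R_n^\circ\ \le\ \mathcal R_n\ \le\ 2\tau(n/S)+16\eta.\tag{8}$$
*Moreover, let $\widehat c_n$ be the estimate of Section 2 with $B=\lfloor n/S\rfloor$, or any fixed member of $\mathcal C$ if $n<S$. For every copula density $c$, in $\mathcal C$ or not,*
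$$\mathbb E\|\widehat c_n-c\|\le\inf_{\mu\in\mathcal M}\big\{3\|c_\mu-c\|+2\tau_\mu(n/S)\big\}+16\eta.\tag{9}$$

*Proof.* If $n<S$, the right side of (9) exceeds 2. Otherwise Theorem 3.1 gives $\mathbb EZ_n\le2\eta$, and (9) follows from Lemma 2.1. It implies the upper bound in (8).

For the lower bound, fix an estimate $\check c$ based on $U_1,\dots,U_n$. For $\vartheta\in\Theta^n$, let $g_\vartheta$ be the mean of $\check c$ when the $U_i$ are independent with densities $k_{\vartheta_i}$. This defines a set $\mathcal G$ of at most $N^n$ densities. Conditioning on the components that generated the observations and using Jensen's inequality, we obtain
$$\mathbb E\|\check c-c\|\ge\min_{g\in\mathcal G}\|g-c\|\qquad\text{for every }c\in\mathcal C.\tag{10}$$

Fix $\mu\in\mathcal M$, and let $\chi_\theta$ be as in (3) with $z=nS$. Put $r=\lceil n\Lambda^2/\eta^2\rceil$, and let $\nu$ be the empirical law of independent draws $\theta_1,\dots,\theta_r$ from $\mu$. Call $\theta$ *heavy* for $g\in\mathcal G$ if $\int g\chi_\theta>\eta/r$. By (3) and Markov's inequality, the heavy elements have $\mu$-measure at most $r/(\eta nS)\le2\eta^3\le\eta$. Let $Y_g$ be the number of $s\le r$ for which $\theta_s$ is heavy for $g$. It is binomial, and so
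$$\mathbb E\max_gY_g\le\log\sum_g\mathbb Ee^{Y_g}\le n\ell+(e-1)\eta r\le e\eta r.$$

Let $\psi_g$ be the maximum of $\chi_{\theta_s}$ over those $s$ for which $\theta_s$ is not heavy for $g$, with $\max\emptyset=0$. Then $0\le\psi_g\le1$ and $\int g\psi_g\le\eta$. Consequently,
$$\tfrac12\|c_\nu-g\|\ge\int(c_\nu-g)\psi_g\ge\frac1r\sum_{s=1}^r\int k_{\theta_s}\chi_{\theta_s}-\frac{Y_g}r-\eta.$$
Taking the minimum over $g$ and then expectations, we find by (3) that
$$\mathbb E\min_g\|c_\nu-g\|\ge2\tau_\mu(nS)-2(e+1)\eta.$$
By (A.2), moving $c_\nu$ into $\mathcal C$ costs at most $\kappa/\sqrt r\le\eta$ on average. Hence some $c\in\mathcal C$ is at distance at least $2\tau_\mu(nS)-9\eta$ from $\mathcal G$. Apply (10) and take the supremum over $\mu$. □

**Remark.** When the $U_i$ are observed, one can use their empirical measure in place of $\mathbb C_n$, and the proofs need neither (A.1) nor uniform marginals. The bounds (8) on $\mathcal R_n^\circ$ therefore hold, with $\Lambda=\log N$, for the convex hull of any $N\ge3$ positive densities on any $\sigma$-finite measure space. The theorem concerns the value of the risk. It does not give sharp rates once the risk is very small, and we make no claim that $\widehat c_n$ is cheap to compute.

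To evaluate $\tau$, we use two classical coding bounds [Shannon (1957), Verdú and Han (1994)].

**Lemma 4.2.** *Let $\theta$ have law $\mu$ and, given $\theta$, let $U$ have density $k_\theta$. For every density $q$ and all $z,\gamma>0$,*
$$\mathbb P\{k_\theta(U)>\gamma c_\mu(U)\}-\frac z\gamma\ \le\ \tau_\mu(z)\ \le\ \mathbb P\{k_\theta(U)>\gamma q(U)\}+\frac\gamma z.$$

*Proof.* If $k_\theta(u)>\gamma c_\mu(u)$, then a rival drawn from $\mu$ reaches the value $k_\theta(u)$ with probability at most $1/\gamma$, by Markov's inequality. A union bound gives the first inequality. For the second, (3) shows that the region $\{k_\theta\le\gamma q\}$ contributes at most $\gamma\int q\sum_\theta\mu(\theta)\chi_\theta\le\gamma/z$ to $\tau_\mu(z)$. □

In both examples we take $\eta=1/(2\sqrt p)$, so that $\log S=O(\log p)$.

**Example 1.** Consider the FGM family. Write $x_j=1-2u_j$ and $k_\theta=\prod_j(1+\theta_jx_j)$ for $\theta\in\{-1,1\}^p$. A multilinear function $g$ of $x$ equals $2^{-p}\sum_\theta g(\theta)k_\theta$. The family (1) thus consists exactly of the $c_\mu$ with $\sum_\theta\mu(\theta)\theta=0$. It is the Bernstein family of order 2.

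**Corollary 4.3.** *There is a universal constant $K$ such that, for the FGM family and all $n\ge1$, $p\ge2$,*
$$\Big|\mathcal R_n-2\Phi\Big(\frac{p\log(4/e)-2\log n}{\sqrt p}\Big)\Big|\le K\frac{\log p}{\sqrt p}.$$
*The same holds for $\mathcal R_n^\circ$ and for the maximal risk of $\widehat c_n$.*

*Proof.* Under $k_\theta$, the variables $(1+\theta_jx_j)^2/4$ are independent and uniform on $[0,1]$. Whatever $\theta$ is, $\log k_\theta(U)$ is therefore a sum of $p$ independent copies of $\log2-E/2$, with $E$ standard exponential. By the Berry-Esseen theorem, uniformly in $\gamma$,
$$\mathbb P\{k_\theta(U)>\gamma\}=\Phi\Big(\frac{p\log(4/e)-2\log\gamma}{\sqrt p}\Big)+O(p^{-1/2}).$$
Bound $\tau(n/S)$ from above by Lemma 4.2 with $q=1$ and $\gamma=n/(pS)$. Bound $\tau(nS)$ from below with $\gamma=npS$ and $\mu$ uniform, for which $c_\mu=1$. Then apply Theorem 4.1. □

For comparison, suppose that $n<2^p-p-1$. Some nonzero linear combination $g$ of the products in (1) then vanishes at all $n$ atoms of the empirical copula. Since $1\pm tg$ are FGM densities for small $t$, both $\{g>0\}$ and $\{g<0\}$ are Yatracos sets. They have empirical mass 0, and one of them has true mass at least $1/2$. The estimation term in Lemma 2.1 of Biau and Wegkamp (2005) is thus at least 2 for every sample. We have not determined at which sample size their estimate itself becomes consistent.

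**Example 2.** Consider Bernstein copulas of a fixed order $m$. For a probability vector $Q$ on $\{1,\dots,m\}$, put $\beta_Q=\sum_aQ_a\beta_a$ and
$$I(Q)=\sum_aQ_a\int_0^1\beta_a\log\frac{\beta_a}{\beta_Q}.$$
This mutual information is continuous and concave in $Q$. Let $I_0$ be its value at the uniform vector and $I^*$ its maximum. With $\max\emptyset=0$, define
$$w(r)=\max\Big\{\frac1{m\max_aQ_a}\ :\ I(Q)\ge r\Big\}.$$

**Corollary 4.4.** *If $p\to\infty$ and $p^{-1}\log n\to r\ne I^*$, then $\mathcal R_n$ and $\mathcal R_n^\circ$ converge to $2w(r)$.*

*Proof.* Let $Q^\theta$ be the empirical law of the coordinates of $\theta$. It takes at most $(p+1)^m$ values $Q$. Let $q$ be the average of the corresponding product densities $\beta_Q^{\otimes p}$. Then
$$\log\frac{k_\theta(U)}{q(U)}\le\sum_{j=1}^p\log\frac{\beta_{\theta_j}}{\beta_{Q^\theta}}(U^{(j)})+m\log(p+1),$$
where $U^{(j)}$ is the $j$th coordinate of $U$. Given $\theta$, the sum has mean $pI(Q^\theta)$. Its variance is $O(p)$ uniformly in $\theta$, because $\beta_a\le m$ and $\max_{a,a'}|\log(\beta_a/\beta_{a'})|$ is square integrable. For $r'<r$, Chebyshev's inequality and Lemma 4.2 with $\gamma=n/(pS)$ give, uniformly in $\mu\in\mathcal M$,
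$$\tau_\mu(n/S)\le v+o(1),\qquad v=\mu\{I(Q^\theta)\ge r'\}.$$
If $v>0$, let $\bar Q$ be the conditional mean of $Q^\theta$ on this event. Concavity gives $I(\bar Q)\ge r'$, and the uniform marginals of $\mu$ give $v\bar Q_a\le1/m$ for all $a$. Hence $v\le w(r')$. By compactness, $w(r')\to w(r)$ as $r'\uparrow r$, and (8) yields the upper bound.

For the lower bound we may assume $r<I^*$. Take $Q$ with $I(Q)>r$ and put $v=1/(m\max_aQ_a)$. Choose a probability vector $Q'$ such that $vQ+(1-v)Q'$ is uniform. Then $\mu=vQ^{\otimes p}+(1-v)Q'^{\otimes p}$ belongs to $\mathcal M$. When $\theta$ is drawn from $Q^{\otimes p}$, we have $p^{-1}\log(k_\theta/\beta_Q^{\otimes p})(U)\to I(Q)$ in probability, and $c_\mu(U)\le p\,\beta_Q^{\otimes p}(U)$ with probability at least $1-1/p$. Lemma 4.2 with $\gamma=npS$ gives $\tau(nS)\ge v-o(1)$. Finally, $v$ can be taken arbitrarily close to $w(r)$, by mixing a vector that attains $w(r)$ with a small proportion of a maximizer of $I$. □

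The limit is 2 for $r\le I_0$, is 0 for $r>I^*$, and lies strictly between these values for $I_0<r<I^*$. This middle range is nonempty for every $m\ge3$. Indeed, if the uniform vector maximized $I$, the numbers $\int\beta_a\log\beta_a$ would all be equal. But those with $a=2$ and $a=1$ differ by $\log(m-1)$ plus a rational number. So FGM is the only Bernstein family with a single threshold.

For $m=3$, direct integration and the Kuhn-Tucker conditions show that $I$ is maximal at $(1/2,0,1/2)$, with
$$e^{I_0}=3\cdot2^{1/3}/e\approx1.39,\qquad e^{I^*}=2e^{1/2-\pi/4}\approx1.50.$$
As $n$ grows from about $1.39^p$ to about $1.50^p$, the limiting risk decreases from 2 to $4/3$. It then drops to 0.

## 5. Maximum likelihood in the FGM family

Let $\widetilde c_n$ be any measurable maximizer of $\sum_i\log q(\widehat U_i)$ over all FGM densities $q$. Put
$$\pi_n=\Phi\Big(\frac{p\log(4/e)-\log n}{\sigma\sqrt p}\Big),\qquad\sigma^2=1-2(\log2)^2.$$

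**Theorem 5.1.** *As $p\to\infty$, uniformly in $n$,*
$$2\pi_n-o(1)\le\sup_{c\in\mathcal C}\mathbb E\|\widetilde c_n-c\|\le\sqrt{8\pi_n}+o(1).$$
*In particular, along any sequence $n=n(p)$, maximum likelihood is uniformly consistent with $n^2$ observations if and only if the one-sided minimum distance estimate is uniformly consistent with $n$ observations.*

*Proof.* The last assertion follows from the bounds and Corollary 4.3. That corollary also proves the bounds for $n<1.1^p$, so assume $n\ge1.1^p$.

Let $L=\max_\theta k_\theta=\prod_j(1+|x_j|)$. Under every FGM density the $|x_j|$ are independent and uniform on $[0,1]$, and $\log(1+|x_j|)$ has mean $\log(4/e)$ and variance $\sigma^2$. Hence
$$\mathbb P\{L(U_1)>\gamma\}=\pi_n+o(1)\quad\text{whenever }\log(\gamma/n)=o(\sqrt p).\tag{11}$$
Call $i$ *regular* if $D_i\le1/p$. By Lemma 3.2, the expected proportion of irregular indices is $o(1)$. Since $\mathcal C$ is convex, optimality gives $n^{-1}\sum_i(g/\widetilde c_n)(\widehat U_i)\le1$ for every $g\in\mathcal C$. By (7) with $b=1$,
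$$\frac1n\sum_{i\text{ regular}}\frac{g(U_i)}{\widetilde c_n(U_i)}\le e^{2/p}\qquad\text{for every }g\in\mathcal C.\tag{12}$$

*Upper bound.* We use the argument for convex classes of van de Geer (2000). The function $\psi(t)=2/(1+t)$ is 2-Lipschitz on $[0,\infty)$, and $\psi(t)\le\min\{2,(1+1/t)/2\}$. By (12) with $g=c$, the average of $\psi(\widetilde c_n/c)(U_i)$ has expectation at most $1+o(1)$. On the other hand,
$$\int c\,\psi(\widetilde c_n/c)=1+\frac12\int\frac{(c-\widetilde c_n)^2}{c+\widetilde c_n}\ge1+\frac14\|\widetilde c_n-c\|^2.$$
Let $G=\{L\le n/p^4,\ c\ge1/p\}$. By (11), $C(G^c)\le\pi_n+o(1)$. On $G$ we apply the symmetrization and contraction inequalities [Boucheron, Lugosi, and Massart (2013, Chapter 11)]. With independent random signs $\xi_i$, they give
$$\frac14\mathbb E\|\widetilde c_n-c\|^2\le2\pi_n+o(1)+4\,\mathbb E\max_\theta\frac1n\sum_i\xi_i\frac{k_\theta\mathbf 1_G}{c}(U_i).$$
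Both the absolute value and the variance of each summand are at most $n/p^3$. By Bernstein's inequality, the expected maximum over $2^p$ values of $\theta$ is $O(1/p)$. This proves the upper bound.

*Lower bound.* Since $4/e<1.5$, we may assume $n\le1.5^p$. Put $h=\lceil p^{1/4}\rceil$ and take the FGM density
$$c=\frac12\prod_{j\le h}(1+x_j)+\frac12\prod_{j\le h}(1-x_j)\le2^h.$$
A bar will denote the average of the first $h$ coordinates of a vector. Let $x_{ij}=1-2U_{ij}$, let $s_i$ be the vector of their signs, and define
$$\rho_i(\theta)=\frac{k_\theta(U_i)}{L(U_i)}=\prod_{j:\,\theta_j\ne s_{ij}}\frac{1-|x_{ij}|}{1+|x_{ij}|},\qquad\Theta_i=\{\theta:\rho_i(\theta)\ge p^{-2}\}.$$
Let $\mathcal I=\{i:L(U_i)>np2^h\}$, so that $\mathbb E|\mathcal I|/n=\pi_n+o(1)$ by (11). Let $\mathcal I'$ consist of the regular $i\in\mathcal I$ such that

- (a) $\Theta_i$ meets no other $\Theta_{i'}$;
- (b) $|\bar\theta|\le2/3$ for all $\theta\in\Theta_i$.

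We claim that $\mathbb E|\mathcal I\setminus\mathcal I'|=o(n)$. For (a), note that
$$\mathbb P\{\theta\in\Theta_i\}\le p^{18}\,\mathbb E\rho_i(\theta)^9\le p^{18}2^h\Big(\frac12+\frac12\int_0^1(1-t)^9\,\mathrm dt\Big)^p=p^{18}2^h(0.55)^p.$$
Thus (a) fails with probability at most $n2^pp^{36}4^h(0.55)^{2p}\le p^{36}4^h(0.91)^p\to0$. For (b), every $\theta\in\Theta_i$ satisfies $\sum_{j:\theta_j\ne s_{ij}}|x_{ij}|\le\log p$. Among the first $h$ coordinates, it therefore differs from $s_i$ in at most
$$\#\{j\le h:|x_{ij}|\le1/20\}+20\log p=(1/20+o_{\mathbb P}(1))\,h$$
places. Since $|\bar s_i|\to1/2$ in probability, $\max_{\theta\in\Theta_i}|\bar\theta|\le3/5+o_{\mathbb P}(1)$. The claim follows.

Put $v=n^{-1}\sum_{i\in\mathcal I}s_i$ and $\zeta=\max_j|v_j|$. As $c$ and $L$ are even in $x$, we have $\mathbb E\zeta^2\le p/n$. The function
$$\frac1n\sum_{i\in\mathcal I}k_{s_i}+\zeta\prod_j(1-v_jx_j/\zeta),$$
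with the last term omitted if $\zeta=0$, is nonnegative and multilinear and has no linear terms. It is therefore $|\mathcal I|/n+\zeta$ times an FGM density. It is at least $L(U_i)/n$ at $U_i$ for $i\in\mathcal I$. With $y_i=n\widetilde c_n(U_i)/L(U_i)$, inequality (12) gives $n^{-1}\sum_{i\in\mathcal I'}1/y_i\le e^{2/p}(|\mathcal I|/n+\zeta)$. Since $y\ge2-1/y$ for $y>0$,
$$\mathbb E\,\frac1n\sum_{i\in\mathcal I'}y_i\ge\pi_n-o(1).\tag{13}$$

Write $\widetilde c_n=c_{\widetilde\mu}$. By (a), (b) and $\rho_i\le1$,
$$\frac1n\sum_{i\in\mathcal I'}y_i=\sum_\theta\widetilde\mu(\theta)\sum_{i\in\mathcal I'}\rho_i(\theta)\le\widetilde\mu\{|\bar\theta|\le2/3\}+\max_\theta\Sigma_\theta,\qquad\Sigma_\theta=\sum_{i=1}^n\rho_i(\theta)\mathbf 1_{\{i\in\mathcal I,\ \theta\notin\Theta_i\}}.$$
The terms of $\Sigma_\theta$ are independent and lie in $[0,p^{-2}]$. The definition of $\mathcal I$ and the bound $c\le2^h$ give $\mathbb E\Sigma_\theta\le1/p$. Hence
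$$\mathbb E\max_\theta\Sigma_\theta\le p^{-2}\log\sum_\theta\mathbb Ee^{p^2\Sigma_\theta}\le p^{-2}\{p\log2+(e-1)p\}\to0,$$
and (13) yields $\mathbb E\widetilde\mu\{|\bar\theta|\le2/3\}\ge\pi_n-o(1)$.

Under $k_\theta$, the average $\bar x$ has mean $\bar\theta/3$ and variance at most $1/h$. The set $\{|\bar x|\le5/18\}$ thus has mass $1-O(1/h)$ under every $k_\theta$ with $|\bar\theta|\le2/3$. It has mass $O(1/h)$ under $c$, whose components all satisfy $|\bar\theta|=1$. Therefore $\mathbb E\|\widetilde c_n-c\|\ge2\pi_n-o(1)$. □

## References

[1] Ahlswede, R. and Dueck, G. (1989). Identification via channels, *IEEE Transactions on Information Theory*, **35**, 15-29.

[2] Biau, G. and Wegkamp, M. (2005). A note on minimum distance estimation of copula densities, *Statistics & Probability Letters*, **73**, 105-114.

[3] Blier-Wong, C., Cossette, H., and Marceau, E. (2022). Stochastic representation of FGM copulas using multivariate Bernoulli random variables, *Computational Statistics & Data Analysis*, **173**, 107506.

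[4] Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*, Oxford University Press, Oxford.

[5] Bousquet, O., Braverman, M., Efremenko, K., Kol, G., and Moran, S. (2021). Statistically near-optimal hypothesis selection, arXiv:2108.07880.

[6] Bousquet, O., Kane, D., and Moran, S. (2019). The optimal approximation factor in density estimation, *Proceedings of the 32nd Conference on Learning Theory*.

[7] Compton, S., Lugosi, G., Mourtada, J., Qian, J., and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation, arXiv:2602.16142.

[8] Csiszár, I. (1975). $I$-divergence geometry of probability distributions and minimization problems, *The Annals of Probability*, **3**, 146-158.

[9] Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*, Springer-Verlag, New York.

[10] Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics, *IEEE Transactions on Information Theory*, **39**, 752-772.

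[11] Janssen, P., Swanepoel, J., and Veraverbeke, N. (2014). A note on the asymptotic behavior of the Bernstein estimator of the copula density, *Journal of Multivariate Analysis*, **124**, 480-487.

[12] Mahalanabis, S. and Štefankovič, D. (2008). Density estimation in linear time, *Proceedings of the 21st Conference on Learning Theory*.

[13] Rigollet, P. and Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators, *Mathematical Methods of Statistics*, **16**, 260-280.

[14] Romanov, E., Bendory, T., and Ordentlich, O. (2022). On the role of channel capacity in learning Gaussian mixture models, arXiv:2202.07707.

[15] Sancetta, A. and Satchell, S. (2004). The Bernstein copula and its applications to modeling and approximations of multivariate distributions, *Econometric Theory*, **20**, 535-562.

[16] Shannon, C. E. (1957). Certain results in coding theory for noisy channels, *Information and Control*, **1**, 6-25.

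[17] Sklar, A. (1959). Fonctions de répartition à $n$ dimensions et leurs marges, *Publications de l'Institut de Statistique de l'Université de Paris*, **8**, 229-231.

[18] Steinberg, Y. (1998). New converses in the theory of identification via channels, *IEEE Transactions on Information Theory*, **44**, 984-998.

[19] Van de Geer, S. (2000). *Empirical Processes in M-Estimation*, Cambridge University Press, Cambridge.

[20] Verdú, S. and Han, T. S. (1994). A general formula for channel capacity, *IEEE Transactions on Information Theory*, **40**, 1147-1157.

[21] Watanabe, S. (2020). Minimax converse for identification via channels, arXiv:2011.14741.

[22] Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy, *The Annals of Statistics*, **13**, 768-774.
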